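# Greedy Systems of Linear Inequalities: Exact Integrality Gaps and Small Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

S. Fujishige proved that the lexicographically optimal solutions of a bounded polyhedron are integral if it has a *greedy system* with $\{0,\pm1\}$ coefficients and integral right-hand sides. For such polyhedra, bounded or not, we determine the worst additive integrality gap for *every* weight vector. It is attained by a subdifferential of an integer-valued integrally convex function, and it vanishes exactly when the absolute values of the weights are superincreasing. A bounded polyhedron of this kind of dimension $m$ has at least $1+\lceil\log_2(m+1)\rceil$ integral extreme points, which is sharp. We also weaken the hypothesis. Suppose that a full-dimensional polyhedron has a $\{0,\pm1\}$ greedy system in which only the facet inequalities are assumed to have integral right-hand sides. If these have at most $k$ nonzero coefficients each, then the lexicographically optimal solutions have a common denominator that is a power of two and at most $k$. This is sharp for $k\le7$.

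Keywords: Greedy system, lexicographic optimality, integrality gap, signed-set functions, integrally convex functions

## 1. Introduction

Our starting point is a note of Fujishige [7]. Murota and Tamura [10] had shown that integer-valued integrally convex functions have integral subgradients. Fujishige traced this to a property of inequality systems, which he called greediness. Let us call a polyhedron *$\mathbb Z$-greedy* if it has a greedy system with $\{0,\pm1\}$ coefficients and integral right-hand sides. By [7, Theorems 3.2 and 4.1], the lexicographic maxima of a bounded $\mathbb Z$-greedy polyhedron are integral and are found by a greedy procedure.

The strongest later result that we know is [11, Theorem 1.2]. It says that if a subdifferential of an integer-valued integrally convex function meets an integral box, then the intersection has an integral point, and an integral extreme point when it is bounded.

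These polyhedra may also have fractional extreme points. Neither theorem says what happens for a given linear objective, or how many extreme points are integral. We answer both questions and then weaken the hypothesis.

1. For each weight vector $w$ we find the largest additive integrality gap $\gamma(w)$ over all $\mathbb Z$-greedy polyhedra on which $w$ has a finite maximum (Theorem 4.1). If $w_1\ge\cdots\ge w_n$ are the absolute values of the weights, then
$$\tfrac12\delta(w)\le\gamma(w)\le\delta(w),\qquad \delta(w)=\max\Big\{0,\ \max_i\Big(\sum_{j>i}w_j-w_i\Big)\Big\}.\tag{1.1}$$

2. A bounded $\mathbb Z$-greedy polyhedron of dimension $m$ has at least $1+\lceil\log_2(m+1)\rceil$ integral extreme points (Theorem 4.5).

3. Suppose that a full-dimensional polyhedron is defined by an integer-valued signed-set function and has a $\{0,\pm1\}$ greedy system with arbitrary *real* right-hand sides. Then it becomes $\mathbb Z$-greedy after dilation by a power of two that is at most $n$ (Theorem 5.1).

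The first two results apply to all the intersections considered in [11], and both are sharp already for subdifferentials.

Weight thresholds for the optimality of lexicographic solutions were studied for matchings and matroid intersection in [1]. The closest result we know to the third item is that $\{0,\pm1\}$ totally equimodular systems with integral right-hand sides are totally dual dyadic [3, Corollary 3.7]. That result rests on a condition on subdeterminants, which we do not assume.

Section 2 fixes the terminology. Section 3 treats general greedy systems together with boxes and weights. Section 4 contains the first two results and a characterization of $\mathbb Z$-greedy polyhedra. Section 5 contains the third result, and Section 6 lists what remains open.

## 2. Definitions and Preliminaries

### 2.1. Signed sets, boxes, and lexicographic maxima

Let $V$ be a set of $n\ge1$ elements and let $e_v$ be the unit vector of $v\in V$. We identify signed sets with the vectors in $3^V=\{0,\pm1\}^V$. We write $x(I)=\sum_{v\in I}x(v)$. We write $z\sqsubseteq c$ if $z(v)c(v)>0$ whenever $z(v)\ne0$. The *support* of a vector is the set of its nonzero coordinates.

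A *box* is a product of nonempty closed intervals, possibly unbounded. It is *integral* if all its finite bounds are integers.

A *signed linear ordering* $(L,\sigma)$ consists of an ordering $L=(v_1,\dots,v_n)$ of $V$ and a map $\sigma:V\to\{\pm1\}$. The corresponding *lexicographic maximum* of a polyhedron $P$ is the point of $P$, if there is one, at which $(\sigma(v_1)x(v_1),\dots,\sigma(v_n)x(v_n))$ is lexicographically largest. It is an extreme point of $P$. We put $h_P(c)=\sup_{x\in P}\langle c,x\rangle$.

### 2.2. Greedy systems

Let $Q$ be a finite set of nonzero vectors, called *rows*, and let $P$ be the solution set of
$$\langle z,x\rangle\le b(z)\qquad(z\in Q).\tag{2.1}$$
An inequality $\langle c,x\rangle\le\beta$ is *conformally implied* if there are coefficients $\mu_z\ge0$, for the rows $z\sqsubseteq c$, such that
$$\sum_z\mu_zz=c,\qquad\sum_z\mu_zb(z)\le\beta .$$
The system is *greedy* if every nonnegative combination of its inequalities is conformally implied. This is Assumption (A\*) of [7], except that we require neither boundedness nor $b=h_P$.

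By the Farkas Lemma, a greedy system is feasible and conformally implies every inequality valid for $P$. Taking $\beta=h_P(c)$ gives the following.

**(T)** If $p$ maximizes $\langle c,\cdot\rangle$ over $P$, then $c$ is a nonnegative combination of rows $z\sqsubseteq c$ that are tight at $p$.

We call a polyhedron *$\mathbb R$-greedy* if it has a greedy system with $Q\subseteq3^V$. It is *$\mathbb Z$-greedy* if it has such a system with $b$ integer-valued.

The next test is the Fourier–Motzkin argument, in a form familiar from constraint satisfaction (cf. [5]).

**Lemma 2.1:** *Suppose that for all rows $z,z'$ and all $v$ with $z(v)>0>z'(v)$, the combination of their inequalities with coefficients $|z'(v)|$ and $z(v)$ is conformally implied. Then* (2.1) *is greedy.*

(Proof) Given a nonnegative combination, call a coordinate *clean* if the rows used do not have both signs there. If all coordinates are clean, then every row used satisfies $z\sqsubseteq c$, where $c$ is the sum.

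To clean a coordinate $v$, split the combination into multiples of pairs as in the statement and a remainder that has at most one sign at $v$. Replace each pair by a combination that conformally implies it. The left-hand side is unchanged and the right-hand side does not increase. The new rows vanish at $v$ and introduce no new sign at any coordinate. Hence $v$ becomes clean, and clean coordinates stay clean. □

### 2.3. Elementary vectors

A nonzero vector of a polyhedral cone $N$ is *elementary* if it spans an extreme ray of $N\cap O$ for some closed orthant $O$ (see [9]). For a point $p$ of a polyhedron $P$, let $N(p)$ be the normal cone at $p$, that is, the set of all $c$ maximized at $p$. We need three facts.

**(E1)** Every $c\in N$ is a sum of elementary vectors $z\sqsubseteq c$, and these lie in every face of $N$ that contains $c$.

**(E2)** Let $z$ be elementary and let $F$ be the smallest face of $N$ containing it. Every vector of the linear hull $\operatorname{lin}F$ whose support is contained in that of $z$ is a multiple of $z$.

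**(E3)** Let $P\neq\emptyset$. The inequalities $\langle z,x\rangle\le h_P(z)$, with $z$ elementary in some $N(p)$ and one $z$ taken from each ray, form a greedy system for $P$. Every greedy system for $P$ has a positive multiple of each such $z$ among its rows.

For (E1), decompose $c$ into extreme rays of $N\cap O$, where $O$ contains $c$. For (E2), any such vector $c$ satisfies $z\pm\varepsilon c\in F\cap O$ for small $\varepsilon>0$. The first part of (E3) follows from (E1), since $h_P$ is linear on $N(p)$. The second follows from (T), since the rows representing $z$ lie in $N(p)\cap O$.

### 2.4. Integrally convex functions

Let $f:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ have a nonempty effective domain. We use two known facts ([6, 8]; see [11, Theorems 2.1 and 2.2]).

**(I1)** The function $f$ is integrally convex if and only if the following holds for all $y,y'\in\operatorname{dom}f$ with $\|y-y'\|_\infty\ge2$. The midpoint $a=(y+y')/2$ is a convex combination $\sum_u\lambda_uu$ of integral points $u$ with $\|u-a\|_\infty<1$ such that $\sum_u\lambda_uf(u)\le(f(y)+f(y'))/2$.

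**(I2)** A point $y\in\operatorname{dom}f$ minimizes an integrally convex $f$ if $f(y)\le f(y+z)$ for all $z\in3^V$.

Let $f$ be integer-valued and integrally convex, with $f(\mathbf 0)=0$. Applying (I2) to $f-\langle\cdot,x\rangle$ shows that the subdifferential $\partial f(\mathbf 0)$ equals
$$\mathrm P_*(f)=\{x\in\mathbb R^V\mid\langle z,x\rangle\le f(z)\ \ (z\in3^V)\}.\tag{2.2}$$
For $y,y'\in3^V$, the points $u$ in (I1) lie in $3^V$ and satisfy $u\sqsubseteq y+y'$. So Lemma 2.1 applies. By translation, every subdifferential of $f$ at a point of its domain is $\mathbb Z$-greedy. In the bounded case this was observed in [7].

## 3. Greedy Systems, Boxes, and Weights

Throughout this section (2.1) is a greedy system for $P$. The first three lemmas carry the arguments of [7, Lemma 3.1] and [11] over to the form we need.

**Lemma 3.1:** *A box $B$ meets $P$ if and only if $\inf_{y\in B}\langle z,y\rangle\le b(z)$ for every $z\in Q$.*

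(Proof) Necessity is clear. Suppose that $P\cap B=\emptyset$. Then some inequality $\langle c,x\rangle\le\beta$ is valid for $P$ and is violated at a minimizer $a$ of $\langle c,\cdot\rangle$ over $B$. It is conformally implied, so $a$ violates a row $z\sqsubseteq c$. Since $B$ is a box, $a$ also minimizes $\langle z,\cdot\rangle$ over $B$. □

**Algorithm** Box_Greedy

**Input:** A bounded box $B$ that meets $P$, and a signed linear ordering $(L,\sigma)$.

**Output:** A vector $x\in P\cap B$.

**Step 1:** For $v=v_1,\dots,v_n$ in turn:

1. Let $\sigma(v)x(v)$ be the smallest of $\max_{y\in B}\sigma(v)y(v)$ and the numbers
$$\frac1{|z(v)|}\Big(b(z)-\min_{y\in B}\sum_{u\ne v}z(u)y(u)\Big)\qquad(z\in Q,\ \sigma(v)z(v)>0).$$
2. Replace $B$ by $\{y\in B\mid y(v)=x(v)\}$.

**Step 2:** Output $x$.

**Lemma 3.2:** *The output is the lexicographic maximum of $P\cap B$.*

(Proof) Suppose that the current box meets $P$, and let $t$ be a value of $\sigma(v)y(v)$ on it. Adding the bound $\sigma(v)y(v)\ge t$ does not change the minimum of any row with $\sigma(v)z(v)\le0$. By Lemma 3.1, the smaller box therefore meets $P$ exactly when $t$ is at most the number computed in Step 1. So that number is the maximum of $\sigma(v)y(v)$ over $P$ within the current box. The claim follows by induction. □

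**Lemma 3.3:** *Let $P$ be $\mathbb Z$-greedy and let $B$ be an integral box at $\ell_1$-distance less than $1$ from $P$. Then $P\cap B$ contains an integral point, its lexicographic maxima are integral, and it is $\mathbb Z$-greedy.*

(Proof) Take $Q\subseteq3^V$ and $b$ integral. Each $\inf_{y\in B}\langle z,y\rangle$ is less than $b(z)+1$, and it is an integer or $-\infty$. So $B$ meets $P$ by Lemma 3.1. The first two claims follow by running Box_Greedy on a sufficiently large bounded integral subbox.

For the last claim it suffices to add one bound, say $x(v)\le\alpha$. Add to the system this bound and its sums with the inequalities that have $z(v)=-1$. For a repeated row keep the smallest right-hand side. A zero row has a nonnegative right-hand side and is discarded.

An inequality valid for the intersection follows from a multiple of the bound and an inequality valid for $P$. Represent the latter conformally. Then absorb as much of the multiple of $e_v$ as possible into the rows with $z(v)=-1$. All coordinates are now clean in the sense of Lemma 2.1. □

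**Lemma 3.4:** *Let $x$ be the lexicographic maximum of $P$ for $(L,\sigma)$. For each $i$ there is a row $z_i$, tight at $x$, with*
$$z_i(v_i)\ne0,\qquad z_i\sqsubseteq\sum_{j\le i}\sigma(v_j)e_{v_j}.$$

(Proof) The cone of feasible directions at $x$ has finitely many generators $g$. For each of them $(\sigma(v_j)g(v_j))_{j\le i}$ is lexicographically nonpositive. Hence $x$ maximizes $c=\sum_{j\le i}\varepsilon^j\sigma(v_j)e_{v_j}$ for small $\varepsilon>0$. Apply (T). □

In [7] each weight is taken to be "sufficiently larger" than the next. Lemma 3.4 gives the exact threshold.

**Theorem 3.5:** *Let $\kappa\ge1$ be such that $|z(u)|\le\kappa|z(v)|$ whenever $z\in Q$ and $z(v)\neq0$. Suppose that $P$ has a lexicographic maximum $x$ for $(L,\sigma)$. If the numbers $w_i=\sigma(v_i)w(v_i)$ are nonnegative and satisfy*
$$w_i\ge\kappa\sum_{j>i}w_j\qquad(i=1,\dots,n),\tag{3.1}$$
*then $x$ maximizes $\langle w,\cdot\rangle$ over $P$. If nonnegative $w_i$ violate* (3.1)*, the conclusion fails for some such system.*

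(Proof) By reflection assume $\sigma\equiv1$. Scale the rows of Lemma 3.4 so that $z_i(v_i)=1$. Their entries then lie in $[0,\kappa]$. For $i=n,\dots,1$ put
$$\lambda_i=w_i-\sum_{j>i}\lambda_jz_j(v_i).$$
By (3.1) and induction, $0\le\lambda_i\le w_i$. Thus $w=\sum_i\lambda_iz_i$ is a nonnegative combination of rows tight at $x$, and $x$ is optimal.

If (3.1) fails at $i$, consider the system
$$0\le x(v_l)\le0\ \ (l<i),\qquad0\le x(v_i)\le1,$$
$$0\le x(v_j)\le\kappa,\qquad\kappa x(v_i)+x(v_j)\le\kappa\qquad(j>i).$$
It is greedy by Lemma 2.1. Its lexicographic maximum $e_{v_i}$ has smaller weight than the feasible point $\kappa\sum_{j>i}e_{v_j}$. □

## 4. Signed-set Functions and Integrality Gaps

Let $w\in\mathbb R^V$ be arbitrary. A signed linear ordering *agrees with* $w$ if the numbers $w_i=\sigma(v_i)w(v_i)$ satisfy $w_1\ge\cdots\ge w_n\ge0$. Define $\delta(w)$ by (1.1), and call $w$ *superincreasing* if $\delta(w)=0$. Define also
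$$\gamma(w)=\max_{d\in[0,1]^V}\Big(\sum_{v\in V}|w(v)|(1-d(v))-\max_{I\subseteq V:\ d(I)<1}\ \sum_{v\in I}|w(v)|\Big).\tag{4.1}$$
The outer maximum exists because the expression is upper semicontinuous in $d$. The choice $d=\mathbf 0$ shows that $\gamma(w)\ge0$.

Our main result is the following.

**Theorem 4.1:** *Let $w\in\mathbb R^V$, let $P$ be a $\mathbb Z$-greedy polyhedron, and let $x\in P$. Put $B=\{y\mid\lfloor x\rfloor\le y\le\lceil x\rceil\}$.*

(a) *Some integral $y\in P\cap B$ satisfies $\langle w,x-y\rangle\le\gamma(w)$.*

(b) *For an ordering that agrees with $w$,* Box_Greedy *on $B$ returns an integral $y\in P\cap B$ with $\langle w,x-y\rangle\le\delta(w)$.*

(c) *There is an integer-valued integrally convex $f$, with $\partial f(\mathbf 0)$ bounded, such that the maxima of $\langle w,\cdot\rangle$ over $\partial f(\mathbf 0)$ and over $\partial f(\mathbf 0)\cap\mathbb Z^V$ differ by exactly $\gamma(w)$.*

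(d) *$\delta(w)/2\le\gamma(w)\le\delta(w)$.*

For (c) we need a supply of subdifferentials. Let $S\subseteq\{0,1\}^V$ be nonempty. Say that $a\in\{0,1\}^V$ *matches* $z\in3^V$ if $z\sqsubseteq2a-\mathbf 1$. Call $z$ *forbidden* if no member of $S$ matches it. Let $P_S$ be the set of $x\in[0,1]^V$ such that
$$\sum_{v:\,z(v)=1}(1-x(v))+\sum_{v:\,z(v)=-1}x(v)\ge1\qquad(z\text{ forbidden}).\tag{4.2}$$
Its integral points are exactly the members of $S$. This is the familiar relaxation by all implied clauses (see [4]), and the last step of the next proof is the resolution rule.

**Lemma 4.2:** *$P_S$ is the subdifferential at $\mathbf 0$ of an integer-valued integrally convex function.*

(Proof) Let $\nu(z)$ be the number of entries $+1$ of $z\in3^V$. Put $f(z)=\nu(z)-1$ if $z$ is forbidden and $f(z)=\nu(z)$ otherwise. Put $f=+\infty$ outside $3^V$. Then $f(\mathbf 0)=0$ and $\partial f(\mathbf 0)=P_S$.

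We verify (I1). Let $z,z'\in3^V$ have opposite signs in exactly $t\ge1$ coordinates. Let $s$ be the sign vector of $z+z'$ and put $s'=z+z'-s$. Both lie at $\ell_\infty$-distance less than $1$ from $(z+z')/2$, and
$$\nu(s)+\nu(s')=\nu(z)+\nu(z')-t.$$
This gives $f(s)+f(s')\le f(z)+f(z')$, except possibly when $t=1$ and both $z$ and $z'$ are forbidden. In that case every vector matching $s$ matches $z$ or $z'$. So $s$ is forbidden, and the inequality again holds. □

(Proof of Theorem 4.1) All statements are invariant under reflecting coordinates, so assume $w\ge\mathbf 0$. In (b) assume also that $\sigma\equiv1$.

(a) Put $d=\lceil x\rceil-x$ and let $I$ attain the inner maximum in (4.1). The integral box
$$\{y\in B\mid y(v)=\lceil x(v)\rceil\ \ (v\in I)\}$$
is at $\ell_1$-distance $d(I)<1$ from $x$. By Lemma 3.3 it contains an integral $y\in P$. We have $x(v)-y(v)=-d(v)$ on $I$ and $x(v)-y(v)\le1-d(v)$ elsewhere. Hence
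$$\langle w,x-y\rangle\le\sum_vw(v)(1-d(v))-w(I)\le\gamma(w).$$

(b) By Lemmas 3.2 and 3.3, $y$ is integral and is the lexicographic maximum of the $\mathbb Z$-greedy polyhedron $P\cap B$. Put $t_i=x(v_i)-y(v_i)$ and $t_i^\pm=\max\{\pm t_i,0\}$.

Apply Lemma 3.4 to $P\cap B$. The rows $z_i$ are $\{0,1\}$-vectors with $\langle z_i,x-y\rangle\le0$, so $t_i\le\sum_{j<i}t_j^-$. Also $t_i\le1$. Define
$$D_i=\min\Big\{1,\sum_{j<i}t_j^-\Big\}\quad(1\le i\le n+1),\qquad\Delta_i=D_{i+1}-D_i\quad(1\le i\le n).$$
Then $t_i^+\le D_i$, $\ 0\le\Delta_i\le t_i^-$, and $\sum_i\Delta_i\le1$. Therefore
$$\langle w,x-y\rangle\le\sum_iw_i(D_i-\Delta_i)=\sum_i\Delta_i\Big(\sum_{j>i}w_j-w_i\Big)\le\delta(w).$$

(c) Let $d$ attain the outer maximum in (4.1). Let $S$ consist of the characteristic vectors of the sets $I$ with $d(I)<1$. If $z$ is forbidden and $I=\{v\mid z(v)=1\}$, then the characteristic vector of $I$ matches $z$, so $d(I)\ge1$. Hence $\mathbf 1-d\in P_S$. The gap of $P_S$ is thus at least $\gamma(w)$. By Lemma 4.2, $P_S$ is a subdifferential of the required kind, and by (a) its gap is at most $\gamma(w)$.

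(d) The upper bound follows from (b) and (c). For the lower bound, fix $i$ and let $d$ be $0$ on $v_1,\dots,v_{i-1}$ and $1/2$ elsewhere. The expression in (4.1) then equals $\frac12(\sum_{j>i}w_j-w_i)$. □

**Corollary 4.3:** *A vector $w$ is superincreasing if and only if $\langle w,\cdot\rangle$ has an integral maximizer on every $\mathbb Z$-greedy polyhedron on which it is bounded above. The equivalence persists if only bounded subdifferentials of integer-valued integrally convex functions are considered.*

(Proof) Combine (a), (c), and (d). □

For weights of comparable size, the following estimates are more precise than (1.1).

**Proposition 4.4:** *We have*
$$\|w\|_1-2\|w\|_2\le\gamma(w)\le\|w\|_1-\|w\|_2,\qquad\gamma(\mathbf 1)=\max_{k\in\{1,\dots,n\}}\frac{(k-1)(n-k)}k .$$

(Proof) Coordinates of weight zero play no role in (4.1), so assume that all weights are positive. The choice $d=w/\|w\|_2$ gives the lower bound.

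For the upper bound we need, for each $d$, a set $I$ with $d(I)<1$ and $w(I)+\langle w,d\rangle\ge\|w\|_2$. If $d(V)<1$, take $I=V$. Otherwise sort $V$ by nondecreasing $d(v)/w(v)$. Let $I$ be the longest initial segment with $d(I)<1$, and let $u$ be the next element. Then $d(u)>0$. Put
$$\rho=w(u)/d(u),\qquad\alpha=w(I),\qquad\beta=\sum_{v\notin I}w(v)d(v).$$
We have $\alpha\ge\rho\,d(I)\ge\rho(1-d(u))$ and $\beta\ge\rho\,d(u)^2$, so $2\alpha+\beta\ge\rho$. Also $\rho\beta\ge\sum_{v\notin I}w(v)^2$. Hence
$$(\alpha+\beta)^2=\alpha^2+\beta(2\alpha+\beta)\ge\|w\|_2^2 .$$

Finally let $w=\mathbf 1$. If $d(V)<1$, the expression in (4.1) is nonpositive. Otherwise let $k-1$ be the inner maximum. Every $k$-element set $I$ has $d(I)\ge1$, so $d(V)\ge n/k$. The expression is therefore at most $n-n/k-(k-1)$, with equality for $d=\mathbf 1/k$. □

Thus $\gamma(\mathbf 1)/\delta(\mathbf 1)$ equals $1/2$ for $n=3$ and tends to $1$ as $n\to\infty$. Neither constant in (1.1) can be improved.

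We turn to the number of integral extreme points.

**Theorem 4.5:** *A bounded $\mathbb Z$-greedy polyhedron $P$ of dimension $m$ has at least $1+\lceil\log_2(m+1)\rceil$ distinct lexicographic maxima, all of them integral extreme points. For every $m\ge1$, some integer-valued integrally convex function has a bounded $m$-dimensional subdifferential with exactly this number of integral points.*

(Proof) Let $X$ be the set of lexicographic maxima of $P$. They are integral by Lemma 3.3. Choose a set $U$ of $m$ coordinates that satisfy no nontrivial affine equation on $P$. For $s\in\{\pm e_v\mid v\in U\}$ put
$$X_s=\{x\in X\mid\langle s,x\rangle=h_P(s)\}.$$
This set is nonempty and disjoint from $X_{-s}$.

Suppose that $X_s=X_t$ with $t\ne\pm s$. Take the lexicographic maximum $x$ for an ordering that begins with $s,-t$. Then $x\in X_s=X_t$. The row $z_2$ of Lemma 3.4 is $-t$ or $s-t$. It cannot be $-t$, since $\langle t,\cdot\rangle$ would then be constant on $P$. Hence
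$$\langle s-t,y\rangle\le h_P(s)-h_P(t)\qquad(y\in P).$$
Exchanging $s$ and $t$ gives equality on $P$, contrary to the choice of $U$. So the sets $X_s$ are $2m$ distinct nonempty proper subsets of $X$. Thus $2m\le2^{|X|}-2$, which is the asserted bound.

For sharpness put $r=\lceil\log_2(m+1)\rceil$, and let $V$ consist of $m$ distinct nonempty subsets of $\{1,\dots,r\}$. Let $S=\{\mathbf 0,a_1,\dots,a_r\}\subseteq\{0,1\}^V$, where $a_j(v)=1$ if and only if $j\in v$. By Lemma 4.2 and the bound just proved, it suffices to show that $P_S$ is full-dimensional.

Every coordinate takes both values on $S$, so a forbidden $z$ has at least two nonzero entries. Hence $\frac12\mathbf 1\in P_S$. This point satisfies strictly the bounds of the cube and every inequality (4.2) with at least three terms. An inequality with two terms is strict at some point of $S$, because no two coordinates are equal throughout $S$ or complementary throughout $S$. So the average of $\frac12\mathbf 1$ and the points of $S$ is an interior point of $P_S$. □

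The hypothesis of these theorems is necessary if lexicographic integrality is to survive dilations and boxes. The following statement is modelled on the characterization of box-TDI polyhedra by dilations in [2].

**Theorem 4.6:** *A nonempty polyhedron $P$ is $\mathbb Z$-greedy if and only if the lexicographic maxima of $kP\cap B$ are integral for every positive integer $k$ and every bounded integral box $B$ that meets $kP$.*

(Proof) If $P$ is $\mathbb Z$-greedy, then so is $kP$, and Lemma 3.3 applies.

Conversely, let $z$ be elementary in a normal cone of $P$, and let $U$ be its support. Scale it so that $\|z\|_\infty=|z(v)|=1$ for some $v$. By (E3) it suffices to show that $z$ and $h_P(z)$ are integral.

Let $G$ be the face of $P$ on which $z$ is maximized. The smallest face of the normal cone containing $z$ spans the space of all vectors whose linear forms are constant on $G$. By (E2), the projection of $G$ to $\mathbb R^U$ therefore affinely spans a hyperplane with normal $z$. So the projection $G'$ of $G$ to $\mathbb R^{U\setminus\{v\}}$ is full-dimensional.

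For all large $k$, the set $kG'$ contains an integral point $a$ together with all $a+e_u$ $(u\in U\setminus\{v\})$. Let $a'$ be any of these points. Choose a bounded integral box $B$ that meets $kG$ and fixes the coordinates in $U\setminus\{v\}$ at $a'$. The maximum of $z(v)x(v)$ over $kP\cap B$ is
$$kh_P(z)-\sum_{u\in U\setminus\{v\}}z(u)a'(u),$$
and it is an integer by hypothesis. Varying $a'$ shows that $z$ is integral. Two consecutive values of $k$ then show that $h_P(z)$ is an integer. □

## 5. Signed-set Functions and Denominators

Let $f:3^V\to\mathbb Z\cup\{+\infty\}$ satisfy $f(\mathbf 0)=0$, and define $P=\mathrm P_*(f)$ by (2.2). In [7, Theorem 4.1] the greedy system must consist of signed sets with $h_P(z)=f(z)$. We now admit all signed sets, whatever their values $h_P(z)$ may be.

Fractions then appear, because eliminating a variable can double a row. Repeated halving might be expected to give exponentially large denominators. For full-dimensional $P$ it does not.

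**Theorem 5.1:** *Let $f$ be as above, and suppose that $P=\mathrm P_*(f)$ is full-dimensional and $\mathbb R$-greedy. Suppose that every facet normal of $P$ has at most $k$ nonzero entries, where $1\le k\le n$. Let $q$ be the largest power of two with $q\le k$. Then $qP$ is $\mathbb Z$-greedy. In particular, for every integral box $B$, the lexicographic maxima of $P\cap B$ lie in $\frac1q\mathbb Z^V$.*

We first show that a face on which halving is unavoidable is spanned by vectors with disjoint supports.

**Lemma 5.2:** *Let $N$ be a pointed polyhedral cone whose elementary vectors are all multiples of vectors in $3^V$, and let $E$ be the set of its elementary vectors in $3^V$. Let $z\in E$, and suppose that the smallest face $F$ containing $z$ has dimension $\ell+1\ge2$. Let $\Lambda$ be the group generated by the members of $E$ on proper faces of $F$. Then:*

(i) *$2z\in\Lambda$.*

(ii) *If $z\notin\Lambda$, then $\operatorname{lin}F$ has a basis $z,c_1,\dots,c_\ell\in3^V$ with pairwise disjoint supports such that all $z\pm c_i$ are members of $E$ on proper faces of $F$.*

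(Proof) Let $\pi$ be the map that sets the coordinates in the support of $z$ to zero, and put $W=\pi(\operatorname{lin}F)$. By (E2) the kernel of $\pi$ on $\operatorname{lin}F$ is $\mathbb Rz$. So $\dim W=\ell$. A *circuit* is a nonzero vector of $W$ with inclusionwise minimal support.

Let $c$ be a circuit. The line $\{y\in\operatorname{lin}F\mid\pi y=c\}$ has direction $z$. It meets $F$ because $z$ is in the relative interior of $F$. It is not contained in $F$ because $F$ is pointed. So it contains a point $y$ of a proper face of $F$.

Decompose $y$ by (E1). This gives a vector $u\in E$ on a proper face of $F$ with $\mathbf 0\ne\pi u\sqsubseteq c$. Since $c$ is a circuit, $\pi u$ is a positive multiple of $c$. Thus every circuit can be scaled into $3^V$, and after this scaling $\pi u=c$.

In the same way we get $u'\in E$ on a proper face with $\pi u'=-c$. Then $u+u'=\lambda z$, and $\lambda>0$ by pointedness. As all three vectors lie in $3^V$, we have $\lambda\in\{1,2\}$. This proves (i).

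Now suppose that $z\notin\Lambda$. Then $\lambda=2$, so $u$ and $u'$ both agree with $z$ on its support. Consequently,
$$\text{for every circuit }c\in3^V,\text{ both }z\pm c\text{ are members of }E\text{ on proper faces of }F.\tag{5.1}$$

Choose $\ell$ coordinates on which $W$ projects bijectively, and let $c_1,\dots,c_\ell\in W$ be the preimages of the unit vectors. Each $c_i$ is a circuit with an entry $1$, and hence lies in $3^V$.

Suppose that $c_i(v)=\eta\,c_j(v)\ne0$ for some $v$, some $i\ne j$, and $\eta=\pm1$. The vectors of $W$ that vanish at $v$ and at the other $\ell-2$ chosen coordinates form a line, spanned by $c=c_i-\eta c_j$. So $c$ is a circuit. It has an entry $1$, and hence lies in $3^V$. By (5.1),
$$z=(z+c)-(z+c_i)+(z+\eta c_j)\in\Lambda,$$
a contradiction. The supports are therefore disjoint. □

(Proof of Theorem 5.1) Fix $p\in P$ and put $N=N(p)$. This cone is pointed because $P$ is full-dimensional. By (E3) it satisfies the hypothesis of Lemma 5.2. Let $E$ be as in that lemma.

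Define the *order* of an integral vector $y$ to be the order of $\langle y,p\rangle$ in $\mathbb R/\mathbb Z$. We have $h_P(z)=\langle z,p\rangle$ for $z\in E$. By (E3) it suffices to show that every member of $E$ has order dividing $q$.

The extreme rays of $N$ are spanned by the normals $r\in3^V$ of the facets through $p$. Each facet is defined by an inequality of (2.2), so $\langle r,p\rangle=f(r)$ and $r$ has order $1$. By Lemma 5.2(i) and induction on the dimension of faces, the order of every member of $E$ is a power of two. Let $q_0$ be the largest of these orders. We may assume that $q_0\ge2$, and we must show that $q_0\le k$.

For a power of two $t\ge2$, call a face *$t$-critical* if it is minimal among the faces of $N$ that contain a member of $E$ of order at least $t$. Let $F$ be $t$-critical and let $z$ be such a member. Then $F$ is the smallest face containing $z$, and $\dim F\ge2$. Every element of the group $\Lambda$ of Lemma 5.2 has order dividing $t/2$. Hence $z\notin\Lambda$, and $z$ has order exactly $t$ by (i).

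Call the vectors $z,c_1,\dots,c_\ell$ of (ii) the *blocks* of $F$. Since $z+c_i\in\Lambda$, every block has order $t$. We draw two consequences.

- The vector $(z+c_1)+(z-c_1)=2z$ has order $t/2$, and hence so does one of the two summands. If $t\ge4$, then $F$ therefore contains a $(t/2)$-critical face.
- A nonzero vector of $3^V$ in $\operatorname{lin}F$ is a signed sum of distinct blocks. If its order is less than $t$, it involves at least two blocks. Its support is then at least twice as large as the smallest support of a block.

The first consequence gives a chain of faces $F_{q_0}\supset F_{q_0/2}\supset\cdots\supset F_2$ in which $F_t$ is $t$-critical. By the second and induction, every block of $F_t$ has at least $q_0/t$ nonzero entries.

Let $r\in3^V$ span an extreme ray of $F_2$. It has order $1$, so by the second consequence it has at least $q_0$ nonzero entries. Since $r$ is a facet normal, $q_0\le k$.

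The last assertion of the theorem follows from Lemma 3.3 applied to $qP$ and $qB$. □

The value of $q$ is best possible for $k\le7$. For $k=2,3$ take $x_0+x_1\le1$ and $x_0-x_1\le0$. Adding $x_0\le\frac12$ gives a greedy system, and $(\frac12,\frac12)$ is a lexicographic maximum.

For $4\le k\le7$ take the Hadamard system
$$x_0+s_1x_1+s_2x_2+s_3x_3\le\tfrac14(1+s_1+s_2+s_3)\qquad(s\in\{\pm1\}^3,\ s_1s_2s_3=1).$$
Its right-hand sides are $1,0,0,0$. It defines a full-dimensional cone whose apex $\frac14\mathbf 1$ is the unique maximizer of $x_0$. Add the valid inequalities with rows $e_0\pm e_i$ and $e_0$ that are tight at the apex. The enlarged system is greedy by Lemma 2.1, since the pairs to be tested are the following.

- Two distinct original rows sum to a vector $2(e_0\pm e_i)$.
- An original row and $e_0-s_ie_i$ sum to $(e_0+s_je_j)+(e_0+s_le_l)$, where $\{i,j,l\}=\{1,2,3\}$.
- The rows $e_0+e_i$ and $e_0-e_i$ sum to $2e_0$.

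In both examples, further coordinates may be added with the bounds $0\le x_v\le1$.

Neither hypothesis on $P$ can be dropped. The system $x_1=x_2=x_3$, $x_1+x_2+x_3=1$ defines the single point $\frac13\mathbf 1$, which is $\mathbb R$-greedy. The system $x_1\le x_2$, $x_1\le x_3$, $x_1+x_2+x_3\le1$ is full-dimensional and has the same point as a lexicographic maximum.

## 6. Concluding Remarks

For $\mathbb Z$-greedy polyhedra, Theorem 4.1 gives the worst additive integrality gap of each linear objective. For bounded ones, Theorem 4.5 gives the least number of integral extreme points in each dimension. Under the hypotheses of Theorem 5.1, the bounds of both theorems apply to $qP$.

Two questions remain. First, we have not shown that Theorem 5.1 is sharp for $k\ge8$. We know of no example with denominator $8$, and $4P$ may always be $\mathbb Z$-greedy under its hypotheses. Second, the rounding with loss $\delta(w)$ takes one greedy pass, whereas our rounding with loss $\gamma(w)$ solves a knapsack problem. We have not determined whether the loss $\gamma(w)$ can be achieved in polynomial time.
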